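\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Reg}{\textsc{Regret}}

\title{The Price of Robustness for Reinforcement Learning in Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the optimal action-value function is uniformly within $\epsilon$ of a Lipschitz function, optimistic $Q$-learning pays only $O(HK\epsilon)$ extra regret over $K$ episodes of length $H$, without knowing $\epsilon$. We determine how far this extends to errors whose $L^p$ norm under each transition is at most $\epsilon$. Let $d_S$ be the state dimension and $d$ the state-action dimension. For adversarial initial states and horizons at least logarithmic in $K$, a learner that is allowed regret $R\ge K^{\frac{d+1}{d+2}}$ on exactly Lipschitz problems can guarantee
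\[
R+K\epsilon^{\frac{2p}{2p+d_S}}+K\left(\epsilon^p/R\right)^{\frac1{p+d_S+d-1}}
\]
for all $p$ and $\epsilon$ at once. We prove lower bounds that match this trade-off up to logarithms and a factor $H^2$. The error is therefore amplified, with an exponent that ignores the action dimension. Moreover, one learner can be minimax optimal at every error level if and only if $d_S\le4$.
\end{abstract}

\section{Introduction}

An agent that learns in a continuous state-action space must generalize from the situations it has met to those it has not. One of the weakest assumptions that permits this is Lipschitz continuity of the optimal action-value function $Q^\star$. It requires no regularity of the dynamics, and in dimension $d$ it is enough for regret of order $K^{\frac{d+1}{d+2}}$ over $K$ episodes \citep{song,sinclair19,touati}.

\citet{touati} added a robustness guarantee. If $Q^\star$ is only within $\epsilon$ of a Lipschitz function, their algorithm \textsc{ZoomRL}, left unchanged, loses a further $O(HK\epsilon)$, where $H$ is the horizon. Robustness is then free in two senses. The error is not amplified by the size of the discretization, and the learner gives up nothing on exactly Lipschitz problems. However, $\epsilon$ must bound the error everywhere. A few exceptional states make the guarantee vacuous, however unlikely the agent is to meet them.

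In this work, we ask what remains when the error is small only on average. We adopt a cautious notion of average: the error has $L^p$ norm at most $\epsilon$ under \emph{every} transition law, so that no action can steer the system into the exceptional states. We construct two families of examples, one against each sense of ``free''. In the first, every learner loses about $\epsilon^{2p/(2p+d_S)}$ per step, even if it knows the transitions. For $p=1$ and planar states this is $\sqrt\epsilon$. In the second, robustness requires exploration that is wasted when the problem is exactly Lipschitz. Its cost exceeds the usual regret precisely when $d_S>4$.

We then show that these are the only obstructions. We propose \textsc{RecallRL}, which matches both lower bounds in every dimension without knowing $p$ or $\epsilon$. It rests on one observation. Rare errors can spoil the estimates of only a few cells, so an action that is misjudged because of them must lead to the same cells repeatedly. Such repeated arrivals can be recognized, and they form a reliable sample.

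\section{Related Work}

\textbf{Exploration in metric spaces:}
\citet{song} and \citet{sinclair19} extend the optimistic $Q$-learning of \citet{jin18} to Lipschitz $Q^\star$. \citet{cao} and \citet{sinclair21} replace the covering dimension by a zooming dimension, as \citet{slivkins} did for contextual bandits. The closest results to ours are Theorem~5.4 of \citet{touati} and the analogous $O(HK\epsilon)$ term of \citet{dong} for state aggregation. Both need a uniform error bound, which under our assumption can be of constant order however small $\epsilon$ is.

\textbf{Average misspecification:}
\citet{pcpg} and \citet{liyang} measure errors under the distributions of policies. They ask for approximations of many functions, namely the values of the policies played or all Bellman backups, whereas we constrain $Q^\star$ alone. The bound of \citet{liyang} also multiplies the whole approximation error by the square root of a dimension, as does the robust analysis of \citet{jiang}. For a table with $\rho^{-d}$ cells, such a factor turns the discretization error $\rho$ into $\rho^{1-d/2}$, which is useless for $d\ge2$. Corrupted observations are studied by \citet{kang} for Lipschitz bandits and by \citet{maity} for tabular $Q$-learning.

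\textbf{Lower bounds:}
Our first construction follows the plan of \citet{du}, who attach nearly orthogonal features to the nodes of a large tree; see also \citet{lsw}. We use nearly disjoint distributions in place of features, taken from the polynomial designs of \citet{nw}. Our second construction compares an easy instance with hard ones that imitate it, as in lower bounds on adaptation for bandits \citep{lattimore,hadiji,kang}.

\section{Problem Statement}

\subsection{Episodic Reinforcement Learning and Regret}

An MDP has horizon $H$, transition kernels $\PP_h(\cdot\mid s,a)$ and rewards $r_h(s,a)\in[0,1]$, all unknown. We assume the usual regularity under which the optimal values are measurable and satisfy
\[
Q^\star_h=r_h+\PP_hV^\star_{h+1},\qquad V_h^\star(s)=\sup_aQ_h^\star(s,a),\qquad V^\star_{H+1}=0 .
\]
Before episode $k$, an adversary who has seen the earlier trajectories picks the initial state $s_1^k$, as in \citet{jin18}. The learner follows a policy $\pi_k$, which may use fresh randomness and the history of the episode, and collects a total reward $G_k$. Its expected regret is
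\[
\Reg(K)=\E\sum_{k=1}^K\big(V_1^\star-V_1^{\pi_k}\big)(s_1^k)=\E\sum_{k=1}^K\big(V_1^\star(s_1^k)-G_k\big).
\]
A fixed initial distribution, as in \citet{touati}, is a special case. We indicate which lower bounds hold in that case.

\subsection{Metric space}

Let $\cS=[0,1]^{d_S}$ with $d_S\ge1$ and $\cA=[0,1]^{d_A}$, where $d_A=0$ stands for $\cA=\{0,1\}$. Put $d=d_S+d_A$. All distances are in the supremum norm. Let $1\le p<\infty$ and $0\le\epsilon\le1$.

\begin{assumption}[$(p,\epsilon)$-Lipschitz MDP]\label{as}
For each $h$ there are a $1$-Lipschitz function $f_h$ on $\cS\times\cA$ and a measurable function $\Delta_h$ on $\cS$ with $|Q_h^\star(s,a)-f_h(s,a)|\le\Delta_h(s)$ everywhere. Moreover $\Delta_1\le\epsilon$ and
\[
\E_{s'\sim\PP_h(\cdot\mid s,a)}\big[\Delta_{h+1}(s')^p\big]\le\epsilon^p\qquad\text{for all $(s,a)$ and $h<H$.}
\]
\end{assumption}

When $\Delta_h\equiv0$ for all $h$, we call the MDP \emph{Lipschitz}. The uniform condition of \citet{touati} implies Assumption~\ref{as} for every $p$. A known Lipschitz constant $L>1$ is handled by dividing the rewards by $L$.

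Throughout, $c$ and $C$ are positive constants that depend only on $d$, and $\widetilde O,\widetilde\Omega,\widetilde\Theta$ also hide powers of $\log K$. We write
\[
R_0=K^{\frac{d+1}{d+2}},\qquad \gamma_1=\epsilon^{\frac{2p}{2p+d_S}},\qquad \gamma_2(R)=(\epsilon^p/R)^{\frac1{p+d_S+d-1}},
\]
together with $\iota=10\log(8K)$ and $\Lambda=\lceil\log_2(8K)\rceil$.

\section{The \textsc{RecallRL} algorithm}

\textsc{RecallRL} runs several copies of a base learner $\textsc{Recall}(\rho,n)$, where $\rho\in\{1/2,1/4,\dots\}$ is a scale and $n$ a batch size. The base learner uses a $\rho$-net $\cA_\rho$ of $\cA$ of size $A\in[2,2\rho^{-d_A}]$, and the parameters
\[
S=\rho^{-d_S},\qquad m=2^{d_S+1}H,\qquad \ell=\sqrt{Sm},\qquad \Gamma=\frac{n\rho}{A\iota}.
\]

\paragraph{Nodes:} For each step $h$ it keeps two partitions of $\cS$ into dyadic cubes, called \emph{fresh} and \emph{repeat}. A \emph{node} $u$ is a cube of one of them, with side length $|u|$ and a value $W(u)\in[0,H]$. It is \emph{active} while it belongs to the partition. Each partition starts as a single root of value $H$. The visits to a node are grouped into batches of $n$, and each active node has one open batch. Every batch $I$ has a counter $N_I$, initially $0$.

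\paragraph{Actions:} Each batch runs its own bandit algorithm. At its $i$-th visit it draws $a_i\sim\mu_i$ and receives a target $y_i\in[0,2H]$. The law $\mu_1$ is uniform on $\cA_\rho$. With $\sigma_0=0$ and $\sigma_i(a)=\max_{i'\le i}1/\mu_{i'}(a)$, set
\begin{equation}\label{omd}
\begin{aligned}
\widehat l_i(a)&=\frac{\one\{a_i=a\}}{\mu_i(a)}(2H-y_i)-\Gamma\big(\sigma_i(a)-\sigma_{i-1}(a)\big),\\
\mu_{i+1}&=\operatorname*{argmin}_{\mu\in\Omega}\ \langle\mu,\widehat l_i\rangle+2\Gamma D(\mu,\mu_i).
\end{aligned}
\end{equation}
Here $\Omega$ is the set of laws giving mass at least $1/(nA)$ to each action, and $D(\mu,\nu)=\sum_a\big(\frac{\mu(a)}{\nu(a)}-1-\log\frac{\mu(a)}{\nu(a)}\big)$.

\paragraph{Lists:} For a batch at step $h<H$, let $u_i$ be the fresh node of step $h+1$ that contains the next state at the $i$-th visit. Once $a_i$ is drawn, and before that state is seen, the learner forms the list
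\begin{equation}\label{list}
L_i=\{u_{i'}:\ i'<i,\ a_{i'}=a_i,\ i-i'\le\ell/\mu_{i'}(a_i)\}
\end{equation}
of recent successors of the same action. The list decides which partition handles the next step (Algorithm~\ref{alg}).

\paragraph{Values:} When a batch $I$ of node $u$ reaches $n$ visits, $W(u)$ is replaced by the \emph{output}
\begin{equation}\label{out}
w_I=\min\Big\{H,\ \frac1n\sum_{i\in I}y_i+|u|+\frac{2\rho N_I}{\ell n}\Big\}.
\end{equation}
After $m$ complete batches, $u$ is replaced by its $2^{d_S}$ dyadic subcubes. If $u$ is a repeat node and its cube is also an active fresh node, the latter is replaced by its subcubes too. All the new nodes are called children of $u$, and they start with the average of the $m$ outputs of $u$ as their value.

\begin{algorithm}[t]
\caption{One episode of $\textsc{Recall}(\rho,n)$}\label{alg}
\begin{algorithmic}[1]
\STATE Let $u$ be the fresh node of step $1$ that contains $s_1$.
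\FOR{$h=1,\dots,H$}
\STATE Let this be the $i$-th visit in the open batch of $u$. Play $a_i\sim\mu_i$ and receive the reward $r$.
\IF{$h=H$}
\STATE $y_i\leftarrow r$
\ELSE
\STATE Form $L_i$ by \eqref{list}. For each active repeat node of step $h+1$ that contains an active member of $L_i$, add $1$ to the counter of its open batch.
\STATE Observe $s_{h+1}$. If $u_i\in L_i$, let $u'$ be the repeat node containing $s_{h+1}$. Otherwise let $u'=u_i$.
\STATE $y_i\leftarrow r+W(u')$ and $u\leftarrow u'$
\ENDIF
\ENDFOR
\STATE Update the visited nodes by \eqref{omd} and \eqref{out}, and split those that have completed $m$ batches.
\end{algorithmic}
\end{algorithm}

\paragraph{Choosing the scale:} \textsc{RecallRL} takes a budget $R\ge R_0$ and works in phases, starting with $J=\max\{1,\lfloor\log_2(K/(4H\iota R))\rfloor\}$. A phase starts a new copy of $\textsc{Recall}(\rho_j,n_j)$ for each $j\le J$, where
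\[
\rho_j=2^{-j},\qquad n_j=\big\lceil 4K2^{j-J}\rho_j^{d_S}/m\big\rceil .
\]
Each episode is given to copy $j$ with probability $\lambda_j=2^j/(2^{J+1}-2)$. Let $\widehat G_j$ be the reward that copy $j$ has collected in the phase, divided by $\lambda_j$. As soon as
\begin{equation}\label{test}
\widehat G_i-\widehat G_j>C_1H\iota K\rho_i\quad\text{for some }i<j\le J,
\end{equation}
a new phase begins with $J-1$ in place of $J$. The constant $C_1$ is fixed in Appendix~\ref{app:master}.

\paragraph{Comparison with earlier algorithms:} The bonus $|u|$ plays the role of the radius bonus of \textsc{ZoomRL}. Running a bandit at each state comes from V-learning \citep{vlearning}, updating in batches from \citet{zhang}, and inheriting values from \citet{sinclair19}. The log-barrier with a credit for rarely played actions follows \citet{corral}, \citet{foster} and \citet{lee}. Subsampled copies of differing robustness go back to \citet{lykouris}. The new ingredient is the pair of partitions and the lists that choose between them.

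\section{Main results}

We begin with the two lower bounds. The first says that an average error is amplified.

\begin{theorem}[Amplification]\label{thm:floor}
Let $H\ge\Lambda$. For every learner there is a $(p,\epsilon)$-Lipschitz MDP with a fixed initial state on which
\[
\Reg(K)\ge\frac{HK\gamma_1}{40\Lambda^2}.
\]
This holds even if the learner knows $p$, $\epsilon$ and the transition kernels.
\end{theorem}

The second says that small regret on Lipschitz problems limits robustness.

\begin{theorem}[Trade-off]\label{thm:trade}
Let $H\ge2\Lambda$ and $R\ge R_0$. Suppose a learner has $\Reg(K)\le R$ on every Lipschitz MDP, against every adversary. Then on some $(p,\epsilon)$-Lipschitz MDP, against some adversary,
\[
\Reg(K)\ge cK\gamma_2(R)-R .
\]
If the initial state is fixed in both the hypothesis and the conclusion, the same holds with $\gamma_2(R)$ replaced by $\gamma_2'(R)=(\epsilon^p/R^2)^{1/(p+d_S+2d-2)}$.
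\end{theorem}

Both $\gamma_1$ and $\gamma_2$ are attained by a single learner.

\begin{theorem}[Upper bound]\label{thm:upper}
For all $H$ and $R\ge R_0$, \textsc{RecallRL} satisfies, for every $p$ and $\epsilon$, on every $(p,\epsilon)$-Lipschitz MDP and against every adversary,
\[
\Reg(K)\le C\iota^3\Big(H^2R+H^{1+1/p}K\big(\gamma_1+\gamma_2(R)\big)\Big).
\]
\end{theorem}

Under a uniform error bound we may take $R=R_0$ and let $p\to\infty$. This gives $\widetilde O(H^2R_0+HK\epsilon)$, which recovers the worst-case guarantee of \citet{touati} on the cube.

\paragraph{Comparison with contextual bandits:} Suppose the mean reward of a contextual bandit is within $\Delta(s)$ of a Lipschitz function $f$, with $\E\Delta(s)\le\epsilon$. On a grid of mesh $\rho$, the policy that is greedy for $f$ loses $O(\rho+\epsilon)$ per round. One copy of Exp3 \citep{auer} per cell thus has regret $\widetilde O(R_0+K\epsilon)$, in every dimension and without knowing $\epsilon$. Neither lower bound has a counterpart there.

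\subsection{The Minimax Rate And The Critical Dimension}

\begin{corollary}[Known error level]\label{cor:minimax}
Let $H\ge2\Lambda$. The minimax regret over $(p,\epsilon)$-Lipschitz MDPs is $\widetilde\Omega(B)$ and $\widetilde O(H^2B)$, where
\[
B=K^{\frac{d+1}{d+2}}+K\epsilon^{\frac{2p}{2p+d_S}}+K(\epsilon^p/K)^{\frac1{p+d_S+d}} .
\]
\end{corollary}

\begin{corollary}[Unknown error level]\label{cor:four}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $d_S\le4$, then \textsc{RecallRL} with $R=R_0$ has regret $\widetilde O(H^2(R_0+K\gamma_1))$ for all $p$ and $\epsilon$ at once.
\item If $d_S\ge5$, fix $p$ and take $H=2\Lambda$ and $\epsilon^p=K^{-(p+d_S/2)/(d+2)}$, so that $K\gamma_1=R_0$. The minimax regret is $\widetilde\Theta(R_0K^\eta)$ with $\eta=\frac{d_S/2-2}{(d+2)(p+d_S+d)}>0$. Every learner with regret $\widetilde O(R_0)$ on Lipschitz MDPs exceeds it by a factor $\widetilde\Omega(K^{\eta/(p+d_S+d-1)})$.
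\end{enumerate}
\end{corollary}

\paragraph{Fixed initial distribution:} Here our picture is less complete. The lower bounds $R_0$ and $K\gamma_1$ still hold. Hence the rate is settled for $d_S\le4$, and for larger $d_S$ whenever the third term of $B$ is dominated by the others. At the error level of Corollary~\ref{cor:four}(b),
\[
\gamma_2'(R_0)=(R_0/K)^{\frac{p+d_S/2+2d+2}{p+d_S+2d-2}},
\]
so the rate $R_0+K\gamma_1$ is unattainable for $d_S\ge9$. We do not know whether it is attainable for $5\le d_S\le8$.

\section{Proof Outline}

This section proves the two lower bounds and analyzes the base learner. The appendix supplies the concentration arguments, the choice of scale and the corollaries.

\subsection{Hard Instances}\label{sec:hard}

The lower bounds are trivial for $\epsilon=0$, so let $\epsilon>0$. Fix a height $\gamma\le1/16$ and put $g=\lfloor1/(4\gamma)\rfloor\ge1/(8\gamma)$. The \emph{sites} are the $g^{d_S}$ cubes $4\gamma i+[0,\gamma]^{d_S}$ with $i\in\{0,\dots,g-1\}^{d_S}$. The set of \emph{letters} is $\cZ=4\gamma\{0,\dots,g-1\}^{d_A}$, or $\cZ=\{0,1\}$ if $d_A=0$. The functions
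\[
\psi_z(a)=\big(1-\dist(a,z)/(2\gamma)\big)_+,\qquad z\in\cZ,
\]
are positive on disjoint sets. In our MDPs an action $a$ \emph{types} the letter $z$ with probability $\psi_z(a)$, and a blank with the remaining probability.

\begin{lemma}\label{lem:bump}
Suppose $Q_h^\star(s,a)=c_h+\gamma\one\{s\in\cX\}\psi_z(a)$ for a constant $c_h$, a letter $z$ and a nonempty closed set $\cX$. Then one may take $\Delta_h(s)=\gamma\one\{0<\dist(s,\cX)<2\gamma\}$.
\end{lemma}
\begin{proof}
Let $f_h=c_h+\gamma\big(1-\dist(s,\cX)/(2\gamma)\big)_+\psi_z(a)$. Each of the last two factors lies in $[0,1]$ and is $1/(2\gamma)$-Lipschitz, so $f_h$ is $1$-Lipschitz. It is within $\gamma$ of $Q_h^\star$, and equals it unless $0<\dist(s,\cX)<2\gamma$.
\end{proof}

Let $b\le\Lambda$ be the least integer with $|\cZ|^b\ge8K$. A \emph{lock} is a block of $b$ steps with a password $w^\star$ drawn uniformly from $\cZ^b$. An episode \emph{tests} $w\in\cZ^b$ if it types $w_1,\dots,w_{b-1}$ in the first $b-1$ steps of the block and then plays an action with $\psi_{w_b}(a)>0$. An episode tests at most one word. Therefore
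\begin{equation}\label{guess}
\text{a run that is independent of $w^\star$ tests $w^\star$ with probability at most $1/8$.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
Take $\gamma=\frac1{16}(\epsilon^p/\Lambda)^{2/(2p+d_S)}\ge\gamma_1/(16\Lambda)$. By Bertrand's postulate there is a prime $q$ with $g^{d_S/2}/2\le q\le g^{d_S/2}$. Label $q^2$ of the sites by $\mathbb F_q^2$.

\emph{Construction.} For each length below $b$, there are at most $(|\cZ|+1)^{b-1}\le(8K)^2\le q^{2\Lambda}$ words made of letters and blanks. Give the words $w$ of each length distinct polynomials $P_w$ over $\mathbb F_q$ of degree less than $2\Lambda$. Choose distinct points $s(w,x)$, $x\in\mathbb F_q$, with $s(w,x)$ in the site $(x,P_w(x))$.

At the first step of a lock every state holds the empty word. At its $i$-th step, $i\ge2$, the state $s(w,x)$ with $w$ of length $i-1$ holds $w$, and all other states hold the blank word of that length. If $i<b$ and the symbol $z$ is typed at a state holding $w$, the next state is $s(wz,x')$ with $x'$ uniform. At step $b$ the reward is $\gamma\one\{w=w^\star_{<b}\}\psi_{w_b^\star}(a)$ and the next state is the origin. The MDP consists of $\lfloor H/b\rfloor$ consecutive locks with independent passwords. Any remaining steps stay at the origin, and there is no other reward. The transitions do not depend on the passwords.

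\emph{The error.} At the $i$-th step of a lock, $Q^\star$ has the form of Lemma~\ref{lem:bump} with $z=w_i^\star$. Here $\cX=\cS$ if $i=1$, and $\cX=\{s(w^\star_{<i},x):x\in\mathbb F_q\}$ otherwise. Distinct sites are at least $3\gamma$ apart. So $s(w,x)$ has a nonzero error only if $w\ne w^\star_{<i}$ and $P_w(x)=P_{w^\star_{<i}}(x)$, which happens for fewer than $2\Lambda$ values of $x$. Under any transition,
\[
\E\Delta^p\le\gamma^p\cdot2\Lambda/q\le4\Lambda\gamma^p(8\gamma)^{d_S/2}\le\epsilon^p .
\]

\emph{The regret.} Fix one lock. Until its password is tested, the run coincides with the run in which that lock's reward is removed. The latter is independent of the password. By \eqref{guess}, with probability at least $7/8$ the lock never pays. The optimal policy earns $\gamma$ from each lock. The regret averaged over the passwords is thus at least $\frac78\lfloor H/b\rfloor K\gamma\ge HK\gamma_1/(40\Lambda^2)$.
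\end{proof}

In the next construction, wrong choices lead to uniformly random states. The right choice leads to one of $t$ hidden points, and looks the same as the others until a point recurs.

\begin{proof}[Proof of Theorem~\ref{thm:trade}]
Take $\gamma=c\gamma_2(R)$ with $c\le1/16$ small. We show that the regret is at least $\gamma K/16-R$, so we may assume $\gamma K\ge16R$. Then $\gamma\ge K^{-1/(d+2)}$.

Fix two letters $z_0,z_1$ and let $b_0=\lfloor\log_2g^{d_S}\rfloor\le\Lambda-3$. The set of \emph{addresses} is $\mathcal J=\{z_0,z_1\}^{b_0}\times\cZ$, and $g^d\le|\mathcal J|\le2g^d$. Since $\gamma|\mathcal J|\le\gamma^{1-d}\le R$,
\begin{equation}\label{t}
t:=\big\lceil8R/(\gamma|\mathcal J|)\big\rceil\le CR\gamma^{d-1}.
\end{equation}

\emph{The Lipschitz MDP $M_0$.} Unless specified below, the reward is $0$ and the next state is uniform on $\cS$. Encode the vectors $\mathbf c\in\{0,\dots,K\}^{\mathcal J}$ by distinct initial states, and read any other initial state as $\mathbf c=0$. For each length up to $b_0$, give the words $w$ over $\{z_0,z_1\}$ distinct sites, and choose distinct points $s(w,\mathbf c)$ in the site of $w$.

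At step $1$ the reward is $\frac\gamma2(1-\psi_{z_0}(a))$. If $z_0$ is typed, the agent \emph{enters} and moves to $s(\emptyset,\mathbf c)$. At step $h\in[2,b_0+1]$, typing $z\in\{z_0,z_1\}$ at $s(w,\mathbf c)$, with $w$ of length $h-2$, leads to $s(wz,\mathbf c)$. An episode \emph{tries} the address $(w,z)$ if it is at $s(w,\mathbf c)$ at step $b_0+2$ and plays an action with $\psi_z(a)>0$. The adversary always sets $\mathbf c_\alpha$ to the number of earlier tries of $\alpha$, for each address $\alpha$.

In $M_0$ we have $Q_1^\star=\frac\gamma2(1-\psi_{z_0})$ and $Q_h^\star=0$ for $h>1$, so $M_0$ is Lipschitz. If $F$ is the number of episodes that enter, the hypothesis gives $\frac\gamma2\E_0F\le R$.

\emph{The alternative $M$.} Draw a uniform address $\alpha$, a password $w^\star$ and uniform points $x_{e,i}\in\cS$ for $e\le b$ and $i\le t$, all independently. Modify $M_0$ as follows. Typing the last letter of $\alpha$ at step $b_0+2$, at a state $s(\alpha_{\le b_0},\mathbf c)$, leads to $x_{1,i}$ with $i=\min\{\mathbf c_\alpha+1,t\}$. The next $b$ steps form a lock. At its $e$-th step, $e<b$, typing $w_e^\star$ at $x_{e,i}$ leads to $x_{e+1,i}$. At its last step the reward at $x_{b,i}$ is $\gamma\psi_{w_b^\star}(a)$. This uses at most $2\Lambda$ steps.

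Now $Q_1^\star=\frac\gamma2(1+\psi_{z_0})$, which is Lipschitz. A uniform state misses any finite set almost surely. Hence at each later step up to the end of the lock, $Q^\star$ has the form of Lemma~\ref{lem:bump}, where $\cX$ is either a finite subset of one site or a set of $t$ points. Every transition law is a mixture of the uniform law and of atoms at which the error vanishes. By \eqref{t}, for $c$ small enough,
\begin{equation}\label{err2}
\E\Delta^p\le\gamma^p\,t\,(5\gamma)^{d_S}\le CR\gamma^{p+d_S+d-1}\le\epsilon^p .
\end{equation}

\emph{Coupling.} Reveal each $x_{e,i}$ only when the run first moves to it. The first $t$ tries of $\alpha$ use different indices $i$. During these tries every such move produces a new uniform point, exactly as in $M_0$. We can therefore couple the runs in $M$ and $M_0$ so that the latter is independent of $(\alpha,w^\star)$, and so that they coincide unless it tries $\alpha$ more than $t$ times or tests $w^\star$. By Markov's inequality,
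\[
\PP_0(\alpha\text{ is tried more than $t$ times})\le\frac{2R}{\gamma|\mathcal J|t}\le\frac14,\qquad
\PP_0(F>K/2)\le\frac{4R}{\gamma K}\le\frac14 .
\]
With \eqref{guess}, it follows that $F\le K/2$ in $M$ with probability at least $3/8$. The first step alone contributes $\frac\gamma2\E(K-F)$ to the regret in $M$, and this is at least $\gamma K/16$. Some realization of $M$ does at least as badly as the average.

\emph{Fixed initial state.} Drop $\mathbf c$, use $4t^2$ indices instead of $t$, and let the transition into the lock draw its index uniformly. The first $t$ draws are distinct with probability at least $7/8$. So $F\le K/2$ with probability at least $1/4$, and the regret is again at least $\gamma K/16$. In \eqref{err2} the factor $t$ becomes $4t^2$, and the bound holds for $\gamma=c\gamma_2'(R)$.
\end{proof}

\subsection{Regret Analysis}

\begin{proposition}\label{prop}
Let $T=Smn$ and $\omega=\epsilon^p\rho^{1-p}$. Suppose that $T\le8K$ and
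\begin{equation}\label{valid}
n\ge\frac{16AH^2\iota^2}{\rho^2},\qquad \omega\le\frac\rho\ell,\qquad \omega\le\frac{\Gamma}{16Sm}.
\end{equation}
On a $(p,\epsilon)$-Lipschitz MDP with any adapted sequence of initial states, with probability at least $1-T^5e^{-\iota}$, $\textsc{Recall}(\rho,n)$ satisfies $\sum_{k\le t}(V_1^\star(s_1^k)-G_k)\le CH\iota T\rho$ for all $t\le T$.
\end{proposition}

Consider a run of $T$ episodes. By clipping, assume that $f_h$ and $\Delta_h$ take values in $[0,H]$. Let $v_h(s)=\max_af_h(s,a)$, which is $1$-Lipschitz. Put $v_{H+1}=0$, and write $v_h(u)$ for the supremum of $v_h$ over a node $u$.

Let $\zeta_h=(\Delta_h-\rho)_+$ be the large part of the error. Since $\zeta_h\le\Delta_h^p\rho^{1-p}$, its mean under any transition is at most $\omega$. Condition \eqref{valid} forces $\epsilon\le\rho$. Hence $\zeta_1=0$, and as $|V_h^\star-v_h|\le\Delta_h$,
\begin{equation}\label{bell}
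\big|r_h(s,a)+\PP_hv_{h+1}(s,a)-f_h(s,a)\big|\le\zeta_h(s)+2\rho .
\end{equation}

\begin{lemma}[Properties of the partitions]\label{lem:part}
At each step $h$:
\begin{enumerate}[label=(\alph*)]
\item The fresh partition always refines the repeat partition.
\item A node has at most $m/H$ children, and there are at most $(1+2/H)T/n$ batches.
\item The side lengths of the $T$ visited nodes sum to at most $3\iota T\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) and the bound $2^{d_S+1}=m/H$ follow from the splitting rule. At most $T/(mn)=S$ nodes complete $m$ batches, so at most $2+Sm/H\le2T/(nH)$ nodes are created. Each has at most one incomplete batch, which gives (b).

A dyadic cube carries at most two nodes, each visited at most $mn$ times. The cubes of side $2^{-i}>\rho$ thus contribute at most $2\cdot2^{i(d_S-1)}mn\le2T\rho$ to (c), and there are at most $\iota$ such sizes. The remaining visits contribute at most $T\rho$.
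\end{proof}

Put $\kappa_h=16(H+1-h)\rho$. For the $i$-th visit in a batch at step $h$, write $s_i,r_i,s_i'$ for the state, reward and next state, and $\zeta_i=\zeta_h(s_i)$. Define
\[
x_i=2H-\big(r_i+v_{h+1}(s_i')-\kappa_{h+1}-\rho\big)_+\in[0,2H],
\]
and let $\bar x_i(a)$ be its conditional mean if $a$ is played at $s_i$. Finally let
\[
E_h=\sum_{k\le T}\big(v_h(s_h^k)-r_h^k-v_{h+1}(s_{h+1}^k)\big).
\]

\begin{lemma}[Concentration]\label{lem:conc}
With probability at least $1-T^5e^{-\iota}$, for every step $h$ and every batch $I$ at that step:
\begin{enumerate}[label=(\alph*)]
\item $\sum_k\zeta_h(s_h^k)\le2\omega T+H\iota$. If $I$ belongs to a repeat node, $\sum_{i\in I}\zeta_i\le2\omega N_I+H\iota$.
\item Every list has at most $3\ell\iota$ members.
\item For each $a\in\cA_\rho$,
\[
\sum_{i\in I}\frac{\one\{a_i=a\}}{\mu_i(a)}x_i\le\sum_{i\in I}\bar x_i(a)+n\rho+\frac\Gamma2\sigma_{|I|}(a),
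\]
and the same holds with $2H$ in place of both $x_i$ and $\bar x_i(a)$.
\item $E_h\ge-7T\rho$, and $\sum_{t<k\le T}(V_1^\star(s_1^k)-G_k)\ge-2T\rho$ for all $t$.
\end{enumerate}
\end{lemma}

We work on this event from now on. Let $\zeta(u)$ be the sum of $\zeta_h$ over all visits to the node $u$. For a fresh node define
\[
\delta(u)=\frac{\zeta(u)}n+\frac{\zeta(\text{parent of }u)}{mn},
\]
omitting the second term for the root. By Lemmas~\ref{lem:part}(b) and \ref{lem:conc}(a) and by \eqref{valid}, the sum over all fresh nodes ever created at step $h$ satisfies
\begin{equation}\label{mass}
\sum_u\delta(u)\le\frac2n(2\omega T+H\iota)\le4\omega Sm+\rho\le\min\{5\rho\ell,\ \Gamma/2\}.
\end{equation}
The next lemma is the core of the analysis. Fresh values can be far too low, but the lists prevent this from spreading to earlier steps.

\begin{lemma}[Optimism]\label{lem:opt}
At each step $h$:
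\begin{enumerate}[label=(\alph*)]
\item Every batch $I$, complete or not, of a node $u$ satisfies
\[
\Phi_I:=\sum_{i\in I}\big(y_i-v_h(u)+|u|+\zeta_i\big)+n\kappa_h\ge0 .
\]
\item At all times, $W(u)\ge v_h(u)-\kappa_h-\rho$ for repeat nodes, and $W(u)\ge v_h(u)-\kappa_h-\rho-\delta(u)$ for fresh nodes.
\end{enumerate}
\end{lemma}
\begin{proof}
First, (a) implies (b) at the same step. Since $v_h\le H$, part (a) and \eqref{out} give
\[
w_I\ge v_h(u)-\kappa_h-\frac1n\Big(\sum_{i\in I}\zeta_i-\frac{2\rho N_I}\ell\Big)_+ .
\]
The last term is at most $\frac1n\sum_{i\in I}\zeta_i$. For a repeat node it is also at most $H\iota/n\le\rho$, by Lemma~\ref{lem:conc}(a). A value is either $H$, one of the node's own outputs, or the average of its parent's outputs. The parent of a repeat node is a repeat node, so (b) follows.

We now prove (a) by backward induction, assuming (b) at step $h+1$. Choose $a^\star\in\cA_\rho$ within $\rho$ of the action of a maximizer of $f_h$ on the closure of $u\times\cA$. Then $f_h(s_i,a^\star)\ge v_h(u)-|u|-\rho$, and \eqref{bell} gives
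\begin{equation}\label{xbar}
\bar x_i(a^\star)\le2H-v_h(u)+|u|+\zeta_i+\kappa_{h+1}+4\rho .
\end{equation}
By (b) at step $h+1$ and $y_i\ge0$,
\[
2H-y_i\le x_i+\delta(u_i)\one\{u_i\notin L_i\}.
\]
For $h=H$ this holds without the last term, which starts the induction.

Fix a fresh node $u'$ of step $h+1$. Let $i_1<i_2<\cdots$ be the visits with $a_i=a^\star$ and $u_i=u'\notin L_i$. By \eqref{list}, $i_{e+1}-i_e>\ell/\mu_{i_e}(a^\star)$. The weights $1/\mu_{i_e}(a^\star)$ of all but the last of these visits thus sum to at most $n/\ell$. The last is at most $\sigma_{|I|}(a^\star)$. Summing over $u'$ and using \eqref{mass},
\[
\sum_{i\in I}\frac{\one\{a_i=a^\star\}}{\mu_i(a^\star)}\,\delta(u_i)\one\{u_i\notin L_i\}\le5n\rho+\frac\Gamma2\sigma_{|I|}(a^\star).
\]
Add Lemma~\ref{lem:conc}(c). The two terms in $\sigma_{|I|}(a^\star)$ are cancelled by the telescoping term in \eqref{omd}, so
\[
\sum_{i\in I}\widehat l_i(a^\star)\le\sum_{i\in I}\bar x_i(a^\star)+6n\rho .
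\]
The second part of Lemma~\ref{lem:conc}(c) gives $\sum_i\widehat l_i(a)\le n(2H+\rho)$ for every $a$. Apply Lemma~\ref{lem:omd} with the law that plays $a^\star$ with probability $1-1/n$ and a uniform action otherwise. As $\bar x_i\ge0$ and $2H+\rho\le n\rho$, we obtain
\[
\sum_{i\in I}(2H-y_i)\le\sum_{i\in I}\bar x_i(a^\star)+12n\rho .
\]
Substituting \eqref{xbar} proves (a), because $\kappa_h=\kappa_{h+1}+16\rho$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $W_h^k$ be the value of the node visited at step $h$ of episode $k$, with $W^k_{H+1}=0$, so that the target is $y_h^k=r_h^k+W_{h+1}^k$. Put
\[
X_h=\sum_k\big(W_h^k-v_h(s_h^k)\big),\qquad Y_h=\sum_k\big(y_h^k-v_h(s_h^k)\big)=X_{h+1}-E_h .
\]
For a batch $I$ of a node $u$ at step $h$, let $\Psi_I=\Phi_I+|I|\,|u|+2\rho N_I/\ell\ge0$. By Lemma~\ref{lem:part}(a), each member of a list increments at most one counter. So $\sum_IN_I\le3\ell\iota T$. Using Lemma~\ref{lem:part}(b,c), Lemma~\ref{lem:conc}(a) and $\kappa_h/H\le16\rho$,
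\begin{equation}\label{psi}
0\le\sum_I\Psi_I\le Y_h+T\kappa_h+C\iota T\rho .
\end{equation}

If $I$ is complete and $s$ lies in its node, then $w_I-v_h(s)+\kappa_h\le\Psi_I/n$. The output $w_I$ serves as a value for at most $n$ visits to that node. It also enters with weight $1/m$ into at most $n$ visits to each of at most $m/H$ children. Its total weight is therefore at most $(1+1/H)n$. The initial values of the two roots are used at most $2n$ times, and $nH\le T\rho$. Hence
\[
X_h+T\kappa_h\le(1+1/H)\sum_I\Psi_I+CT\rho,
\]
and \eqref{psi} gives $X_h\le(1+1/H)Y_h+C\iota T\rho$.

Let $E_h'=E_h+7T\rho\ge0$ and $Y_{H+1}=0$. We have shown that
\[
Y_h\le(1+1/H)Y_{h+1}-E_h'+C\iota T\rho .
\]
Unrolling as in \citet{jin18}, with $1\le(1+1/H)^{h-1}\le3$, gives $\sum_hE_h'\le CH\iota T\rho-Y_1$. By \eqref{psi}, $Y_1\ge-CH\iota T\rho$. Finally $\sum_hE_h=\sum_k(v_1(s_1^k)-G_k)$ and $V_1^\star\le v_1+\rho$. This proves the claim for $t=T$, and Lemma~\ref{lem:conc}(d) extends it to all $t\le T$.
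\end{proof}

The last two conditions in \eqref{valid} produce $\gamma_1$ and $\gamma_2$ respectively. Appendix~\ref{app:master} shows that the test \eqref{test} competes with the finest scale at which they hold.

\section{Conclusion}

We have determined how far the robustness of learning with a Lipschitz $Q^\star$ extends from uniform errors to errors that are small under each transition. The error is amplified according to the state dimension. Above dimension four, protection against it also costs regret on problems that have no error at all.

Several questions remain. Our bounds do not match in their powers of $H$, and the lower bounds are stated for horizons of order at least $\log K$. For a fixed initial distribution, the largest state dimension that admits the rate $R_0+K\gamma_1$ lies between four and eight. Reaching eight would seem to require a learner that acts on the first repeated successors of an action, long before its list is full.

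\appendix

\section{Outline}

Appendix~\ref{app:upper} completes the proof of Theorem~\ref{thm:upper}. Appendix~\ref{app:cor} proves the corollaries. Appendix~\ref{app:tech} contains two technical lemmas.

\section{Omitted proofs for the upper bound}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:conc}}

Number the batches of each step in the order in which they open. There are at most $T$ of them. For a fixed number, we apply Lemma~\ref{lem:mart} along the episodes, with a zero term whenever that batch is not visited.

(a) Condition on the history up to the action at step $h-1$. Then $\zeta_h(s_h^k)\in[0,H]$ has mean at most $\omega$. This history also determines whether $N_I$ is incremented, and a batch of a repeat node can be visited only if it is. Both bounds follow from the second part of Lemma~\ref{lem:mart}. At step $1$ there is nothing to prove.

(b) Fix $a$ and $i\le n$. For $i'<i$, the indicator of $\{a_{i'}=a,\ \mu_{i'}(a)\le\ell/(i-i')\}$ has conditional mean at most $\ell/(i-i')$. These indicators thus sum to at most $2\ell(1+\log n)+\iota\le3\ell\iota$.

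(c) Fix $a$ and a power of two $\sigma\in[1,2nA]$. The variable
\[
\xi_i=\one\{1/\mu_i(a)\le\sigma\}\,\frac{\one\{a_i=a\}}{\mu_i(a)}\,x_i
\]
lies in $[0,2H\sigma]$. Given the history up to $s_i$, its mean is at most $\bar x_i(a)$ and its second moment is at most $4H^2\sigma$. With $\theta=\rho/(4H^2\sigma)$, the deviation in Lemma~\ref{lem:mart} is at most $n\rho+4H^2\sigma\iota/\rho$. Take $\sigma\in[\sigma_{|I|}(a),2\sigma_{|I|}(a))$ and use $\Gamma\ge16H^2\iota/\rho$. The constant sequence $2H$ is treated in the same way.

(d) The summands of $E_h$ are bounded by $2H$ in absolute value. By \eqref{bell}, their conditional means are at least $-\zeta_h(s_h^k)-2\rho$. Apply Lemma~\ref{lem:mart} to their negatives with $\theta=\rho/(4H^2)$. The deviation is at most $2T\rho$, and $\sum_k\zeta_h(s_h^k)\le3T\rho$ by (a). The second bound follows likewise for each $t$, since $V_1^\star(s_1^k)-G_k$ has a nonnegative conditional mean.

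As $H,A,n\le T/8$, we have used Lemma~\ref{lem:mart} at most $T^5$ times. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:master}

Let
\[
\rho^\star=\max\big\{4H\iota R/K,\ 2^{2d_S+3}H^{1/p}(\gamma_1+\gamma_2(R))\big\}.
\]
It suffices to bound the regret by $CH\iota^2K\rho^\star$. This is trivial if $\rho^\star>1/2$. Otherwise let $j^\star=\lfloor\log_2(1/\rho^\star)\rfloor$, which lies between $1$ and the initial value of $J$.

\paragraph{Copies $j\le j^\star$ satisfy \eqref{valid}:} In every phase $\rho_J\ge4H\iota R/K$. Since $R\ge R_0$, for all $j\le J$,
\[
K\rho_J\rho_j^{d+1}\ge(4H\iota)^{d+2}\ge8mH^2\iota^2 .
\]
Hence $4K2^{j-J}\rho_j^{d_S}/m\ge16AH^2\iota^2/\rho_j^2$, and the first condition holds for every copy. It also follows that $T_j=\rho_j^{-d_S}mn_j$ satisfies $T_j\le8K$ and $4\lambda_jK\le T_j\le16\lambda_jK$.

The second condition reads $\rho_j^{p+d_S/2}\ge\sqrt m\,\epsilon^p$. Since $T_j\rho_j\ge16H\iota R$, the third is implied by $\rho_j^{p+d_S+d-1}\ge2m^2\epsilon^p/(HR)$. Both hold when $\rho_j\ge\rho^\star$.

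\paragraph{Estimates within a phase:} Let $j_k$ be the copy used in episode $k$. With sums over the episodes played so far in the phase, define
\[
U=\sum_kV_1^\star(s_1^k),\qquad \mathcal R_j=\frac1{\lambda_j}\sum_k\one\{j_k=j\}\big(V_1^\star(s_1^k)-G_k\big).
\]
The draw $j_k$ is independent of $s_1^k$ and of the past. So the increments of $\mathcal R_j+\widehat G_j-U$ are centered, and those of $\mathcal R_j$ have nonnegative conditional means. Both kinds are bounded by $H/\lambda_j$ and have second moments at most $H^2/\lambda_j$. Also $\lambda_jK\ge n_j/2\ge H^2\iota/\rho_j^2$. Lemma~\ref{lem:mart} with $\theta=\lambda_j\rho_j/H^2$ gives, at all times,
\begin{equation}\label{m1}
|\mathcal R_j+\widehat G_j-U|\le2K\rho_j,\qquad \mathcal R_j\ge-2K\rho_j .
\end{equation}
By the same lemma, copy $j$ receives at most $2\lambda_jK+\iota\le T_j$ episodes. Extend its run arbitrarily to $T_j$ episodes and apply Proposition~\ref{prop}. For a constant $C_2$, at all times,
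\begin{equation}\label{m2}
\mathcal R_j\le C_2H\iota K\rho_j\qquad\text{for }j\le j^\star .
\end{equation}
There are at most $K^2$ copies over all phases, so these events hold together with probability at least $1-1/K$. Their failure adds at most $H$ to the expected regret.

\paragraph{Summing over phases:} Set $C_1=C_2+6$. By \eqref{m1} and \eqref{m2}, the test \eqref{test} cannot fire when $J=j^\star$. Thus $J\ge j^\star$ throughout. Before the last episode of a phase the test has not fired, so for $j>j^\star$,
\[
\mathcal R_j\le\mathcal R_{j^\star}+(\widehat G_{j^\star}-\widehat G_j)+4K\rho_{j^\star}\le CH\iota K\rho_{j^\star}.
\]
Since $\lambda_j\rho_j\le\rho_J$, the realized regret of the phase is at most
\[
H+\sum_j\lambda_j\mathcal R_j\le CH\iota K(J\rho_J+\rho_{j^\star}).
\]
Summing over $j^\star\le J\le\iota$ and using $\rho_{j^\star}\le2\rho^\star$ completes the proof. \qed

\section{Proofs of the corollaries}\label{app:cor}

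The next bound is standard \citep{auer,slivkins}. We include a proof for our model.

\begin{lemma}\label{lem:stat}
If $H\ge2$, every learner has regret at least $cR_0$ on some Lipschitz MDP with a fixed initial distribution.
\end{lemma}
\begin{proof}
Use the notation of Section~\ref{sec:hard} with $\gamma=cK^{-1/(d+2)}$. The initial state is uniform on the lower corners $x$ of the sites, each of which has an independent uniform letter $z_x$. From $(s,a)$ at step $1$, move to $(1,\dots,1)$ with probability
\[
\tfrac12+\gamma\max_x\big(1-\dist(s,x)/(2\gamma)\big)_+\psi_{z_x}(a),
\]
and to the origin otherwise. The only reward is the first coordinate of the state at step $2$. This MDP is Lipschitz.

Fix $x$ and the other letters, and let $\PP_0$ be the law of the run when the term of $x$ is deleted. The relative entropy of $\PP_0$ with respect to the law for $z_x=z$ is at most $4\gamma^2\E_0N_z$. Here $N_z$ counts the episodes that start at $x$ and play an action with $\psi_z>0$, so $\sum_z\E_0N_z\le K/g^{d_S}$. By the inequalities of Pinsker and Jensen, an episode starting at $x$ plays an action with $\psi_{z_x}>0$ with probability at most $1/|\cZ|+\sqrt{2\gamma^2K/g^d}$. This is at most $3/4$ for small $c$, so the average regret is at least $\gamma K/4$.
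\end{proof}

Let $R_\star=K(\epsilon^p/K)^{1/(p+d_S+d)}$. A direct computation gives
\begin{equation}\label{fix}
K\gamma_2(R)=R_\star\,(R_\star/R)^{1/(p+d_S+d-1)} .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
For the upper bound, apply Theorem~\ref{thm:upper} with $R=\max\{R_0,R_\star\}$.

Conversely, let a learner have worst-case regret $R'$ over the class. Lemma~\ref{lem:stat} gives $R'\ge cR_0$, and Theorem~\ref{thm:floor} gives $R'=\widetilde\Omega(K\gamma_1)$. The class contains the Lipschitz MDPs, so Theorem~\ref{thm:trade} applies with $R=\max\{R',R_0\}\le CR'$. It yields $2R\ge cK\gamma_2(R)$. If $R\le R_\star$, the right side is at least $cR_\star$ by \eqref{fix}. In either case $R'\ge cR_\star$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:four}]
(a) Let $\rho=\max\{R_0/K,\gamma_1\}\le1$. Then $\epsilon^p/R_0\le\rho^{p+d_S/2+d+1}\le\rho^{p+d_S+d-1}$, because $d_S\le4$. So $\gamma_2(R_0)\le\rho$, and Theorem~\ref{thm:upper} gives the claim.

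(b) At the stated error level $R_\star=R_0K^\eta$, so Corollary~\ref{cor:minimax} gives the minimax rate. The last claim is Theorem~\ref{thm:trade} combined with \eqref{fix}.
\end{proof}

\section{Technical Lemmas}\label{app:tech}

\begin{lemma}[Freedman-type inequality]\label{lem:mart}
Let $(\xi_i)$ be adapted with $|\xi_i|\le\beta$, write $\E_{i-1}$ for conditional expectation given the past, and fix $0<\theta\le1/\beta$. With probability at least $1-e^{-\iota}$, for all $t$,
\[
\sum_{i\le t}\xi_i\le\sum_{i\le t}\E_{i-1}\xi_i+\theta\sum_{i\le t}\E_{i-1}\xi_i^2+\frac\iota\theta .
\]
If $\xi_i\ge0$ and $\theta=1/\beta$, the right side is at most $2\sum_{i\le t}\E_{i-1}\xi_i+\beta\iota$.
\end{lemma}
\begin{proof}
Since $e^x\le1+x+x^2$ for $x\le1$, the process $\exp\sum_{i\le t}(\theta\xi_i-\theta\E_{i-1}\xi_i-\theta^2\E_{i-1}\xi_i^2)$ is a supermartingale. Apply Ville's maximal inequality.
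\end{proof}

\begin{lemma}[Log-barrier regret]\label{lem:omd}
Under the hypotheses of Proposition~\ref{prop}, for every $t\le n$ and $\nu\in\Omega$, the rule \eqref{omd} satisfies
\[
\sum_{i\le t}(2H-y_i)\le\sum_{i\le t}\langle\nu,\widehat l_i\rangle+5n\rho .
\]
\end{lemma}
\begin{proof}
Let $c_i(a)=\mu_i(a)(\sigma_i(a)-\sigma_{i-1}(a))$. This equals $1-\sigma_{i-1}(a)/\sigma_i(a)\in[0,1]$. As $\sigma_1(a)=A$ and $\sigma_t(a)\le nA$, we have $\sum_ic_i(a)\le1+\log n\le\iota$.

The function $D$ is the Bregman divergence of $-\sum_a\log\mu(a)$. The optimality condition for $\mu_{i+1}$ and the three-point identity give
\[
\langle\mu_i-\nu,\widehat l_i\rangle\le2\Gamma\big(D(\nu,\mu_i)-D(\nu,\mu_{i+1})\big)+\langle\mu_i-\mu_{i+1},\widehat l_i\rangle-2\Gamma D(\mu_{i+1},\mu_i).
\]
Put $\chi_a=\mu_i(a)\widehat l_i(a)/(2\Gamma)\ge-1/2$. Maximizing the last two terms over each coordinate of $\mu_{i+1}$ bounds them by
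\[
2\Gamma\sum_a\big(\chi_a-\log(1+\chi_a)\big)\le2\Gamma\sum_a\chi_a^2\le\frac{2H^2}\Gamma+\frac\Gamma2\sum_ac_i(a).
\]
Moreover $\langle\mu_i,\widehat l_i\rangle=2H-y_i-\Gamma\sum_ac_i(a)$ and $D(\nu,\mu_1)\le A\log n$. Summing over $i$, the additive term is at most $\frac72\Gamma A\iota+2nH^2/\Gamma\le5n\rho$.
\end{proof}

\end{document}
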